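# Optimal Adaptive Tubal-Sampling for Noisy Low-Tubal-Rank Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A site survey for indoor localization reads whole tubes of an $N_1\times N_2\times N_3$ fingerprint tensor. Liu, Aeron, Aggarwal, Wang and Wu proposed choosing these tubes adaptively. Their guarantee depends on the tubal-rank $r$, a column incoherence $\mu$, a row parameter $\xi$ and a failure probability $\rho$. We determine both the sampling budget and the recovery error of this problem up to absolute constants. For $\mu,\xi\ge4$, the number of tubes that is necessary and sufficient is the smaller of $N_1N_2$ and
$$M_*=r\Big[N_2\,\mu\log\Big(\frac{r\xi}{\rho}+\frac{N_3}{\mu}\Big)+N_1\,\xi\log\Big(2+\frac{N_3}{\xi}\Big)\Big].$$
At every budget $M$ above this threshold, the optimal squared error under Gaussian noise is of order $\sigma^2rN_1N_2N_3(N_1+N_2)/M$. This rate has no logarithmic factor and requires no bound on the entries, the condition number or the signal-to-noise ratio. Three sampling passes attain both limits, and the lower bounds cover all adaptive schemes.

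**Index Terms:** RF fingerprint, adaptive sampling, tubal-sampling, tensor completion, minimax error.

## I. Introduction

Fingerprint-based localization needs a database of signal strengths over a grid of locations. A visit to one location returns the readings of all access points, so the cost of building the database is a number of *tubes*. Liu et al. [1] model the database as a tensor of low tubal-rank [2]. A Fourier transform turns such a tensor into $N_3$ low-rank matrices, all of which must be recovered from one common set of locations.

Earlier guarantees fall into three groups: non-adaptive sampling, adaptive sampling of a matrix, and adaptive tubal-sampling.

Non-adaptive results cover uniform sampling of tensors [3] and of matrices, where the exact-recovery threshold is now known [4]. They also cover random rows and columns [5], [6]. These results need incoherence on both sides, or advance knowledge of the leverage scores. The standard rates under noise assume bounded entries [7].

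For one matrix, Krishnamurthy and Singh [8] and Chen et al. [9] showed that adaptivity removes the assumption on the row space. Balcan and Zhang [10] and Ramazanli and Póczos [11] recover an $N\times N$ matrix from $O(\mu rN\log(r/\rho))$ noiseless entries. Under noise, the bounds of [8] keep a term proportional to the signal, and the bounded-noise result of [10] assumes normalized columns.

For tensors, Theorem 3 of [1] is the closest result. When $N_1=N_2=N$, its budget has order
$$Nr\big[\mu\log^2(N/\rho)+\xi\rho^{-1}\log^2(NN_3)\big],\tag{1}$$
and its stated error has order
$$\|\mathcal T\|_F^2/(N^2N_3)+\sigma^2MN_3.\tag{2}$$
The bound (2) does not vanish without noise, and it increases with the budget. Common indices for all Fourier slices are also studied in tensor cross approximation [12].

### A. Summary of Contributions

- We give a two-pass scheme that attains the optimal error with probability $1-\rho$ and is exact without noise. It removes from (1) the factor $1/\rho$ and all logarithms of $N$, and it needs no knowledge of $\sigma$, $\mu$ or $\xi$ (Theorem 1).
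- With a third pass we reach the budget $M_*$ in every parameter regime. The first pass may then miss some Fourier slices entirely, because the slices it sees reveal which columns the others need.
- We prove matching lower bounds for arbitrary adaptive schemes (Theorem 2). They give the cost of sharing one sample set among $N_3$ slices. They also show that (2) cannot hold with constants independent of $N$, so our error bound corrects it.

Section II fixes the model and Section III discusses the non-adaptive baseline. Section IV gives the algorithms and Section V their guarantees. Section VI compares the guarantees with earlier ones, and Section VII concludes. Most proofs are in the Appendix.

## II. System Model and Problem Statement

The *Fourier slices* of $\mathcal T\in\mathbb R^{N_1\times N_2\times N_3}$ are the matrices $A_1,\dots,A_{N_3}$ obtained by the unitary discrete Fourier transform along the third mode. The slice $A_1$ has frequency zero and is real. The tubal-rank is $\max_k\operatorname{rank}A_k$.

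A letter without the index $k$ denotes the whole family. Products of families are taken slice by slice, and $\|A\|_F^2=\sum_k\|A_k\|_F^2=\|\mathcal T\|_F^2$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathrm{sv}_i$ for the $i$-th largest singular value. All projections are orthogonal. The letters $c,C,C_0$ denote positive absolute constants, and $c,C$ may change between occurrences.

**Definition 1 (Joint leverage).** For a family of projections $P=(P_k)$, let
$$\Xi(P)=\sum_j\max_kP_k(j,j).$$

This is the total sensitivity, in the sense of [13], of the union of their ranges.

### A. System Model

Let $\Pi_k^U$ and $\Pi_k^V$ project onto the ranges of $A_k$ and $A_k^*$.

**Definition 2.** The class $\mathbb T(r,\mu,\xi)$ consists of the real tensors with
$$\max_k\operatorname{rank}A_k\le r,\qquad \max_{i,k}\Pi_k^U(i,i)\le\mu r/N_1,\qquad \Xi(\Pi^V)\le r\xi .$$

Throughout, $1\le r\le\min(N_1,N_2)$, $1\le\mu\le N_1/r$, $1\le\xi\le4N_3$ and $0<\rho\le1/100$. The last condition in Definition 2 is automatic for $\xi\ge N_3$. Even $\xi=1$ permits fully coherent row spaces.

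The proof of Lemma 2 in [1] assumes $\sum_j\max_k|\breve{\mathcal V}(j,i,k)|^2\le\xi_0$ for each $i$, where $\breve{\mathcal V}(:,i,k)$ is the $i$-th right singular vector of $A_k$. The statements in [1] omit the maximum over $k$, and we read $\xi_0$ as in that proof. The tensors considered there then lie in $\mathbb T(r,\mu_0,\xi_0)$.

### B. Problem Statement

As in [1], sampling $(i,j)$ reveals $\mathcal T(i,j,:)+\mathcal N(i,j,:)$, where $\mathcal N$ has i.i.d. $N(0,\sigma^2)$ entries. The Fourier slices of $\mathcal N$ are $Z_k$, and $Y_k=A_k+Z_k$.

A *scheme* samples at most $M\le N_1N_2$ locations and returns an estimate $\hat{\mathcal T}$. Each choice may be random and may depend on all earlier readings. Since the class is unbounded, an exceptional event must be allowed. We use
$$\operatorname{Risk}_\rho=\inf_{\mathbb P(\mathcal E)\ge1-\rho}\mathbb E\big[\|\hat{\mathcal T}-\mathcal T\|_F^2\,\mathbf 1_{\mathcal E}\big].$$
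Zero risk means exact recovery with probability at least $1-\rho$. The target rate is
$$\mathcal R=\sigma^2\,\frac{rN_1N_2N_3(N_1+N_2)}{M}.$$

## III. Random Tubal-Sampling Approach

Non-adaptive sampling fails on this class. Pick a column $j_0$ uniformly, let $\mathcal T(i,j_0,l)=\varepsilon_i$ with independent random signs, and set the other entries to zero. This tensor lies in $\mathbb T(1,1,1)$. A set of $N_1N_2/2$ locations chosen in advance misses part of column $j_0$ with probability at least $1/2$. Recovery then fails with probability at least $1/4$.

Random *rows* are still useful. Let $H$ contain each row independently with probability $m/N_1$. Call slice $k$ *good* if
$$\|A_kx\|^2\le\frac{2N_1}{m}\|A_k(H,:)x\|^2\quad\text{for all }x.\tag{3}$$
By Appendix A, a given slice fails to be good with probability at most $re^{-m/(8\mu r)}$. For a good slice, a row space that fits the sampled rows fits all rows.

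## IV. Proposed Adaptive Sampling Approach

Learning leverage scores from random rows is an idea of [9], and sampling columns by leverage goes back to [14]. Two difficulties arise for noisy tensors.

- Noise perturbs the row spaces of different slices differently, which can inflate their joint leverage.
- The usual union bound for leverage sampling asks for $\Xi\log(rN_3)$ columns, which can exceed the optimum.

Each of the following routines resolves one of them.

### A. Two Routines

**Subspace$(Y,\lambda)$.** Let $\hat U_k\hat\Sigma_k\hat V_k^*$ be the part of the SVD of $Y_k$ with singular values greater than $2\lambda$. Solve the semidefinite program
$$\min_W\ \sum_j\max_k\|W_k(j,:)\|^2\quad\text{subject to}\quad\|(W_k-\hat V_k)\hat\Sigma_k\|\le\lambda\ \text{ for all }k.\tag{4}$$
Return the projections $P_k$ onto the ranges of the $W_k$.

**Select$(P,s)$.** The input consists of projections $P_k$ on $\mathbb C^n$ and a number $s$. Put $D=\sum_k\operatorname{rank}P_k$. If $D=0$, return $J=\emptyset$ and $L=0$. Otherwise put
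$$t=16+8\log\frac{D}{\Xi(P)},\qquad t_\ell=2^\ell t,\qquad\beta_\ell=2^{-\ell}\frac{s}{16n}.$$
The routine requires $16t\,\Xi(P)\le s\le n$. Starting from $Q_{k,0}=P_k$, run rounds $\ell=0,1,\dots$ until all $Q_{k,\ell}$ vanish.

1. Choose each index $j$ independently with probability $\pi_j=\min\{1,\ t_\ell\max_kQ_{k,\ell}(j,j)+\beta_\ell\}$. Let $\Delta_\ell$ be diagonal, with entry $1/\pi_j$ at chosen indices and zero elsewhere.
2. Diagonalize $Q_{k,\ell}\Delta_\ell Q_{k,\ell}$ on the range of $Q_{k,\ell}$. Let $Q_{k,\ell+1}$ project onto the eigenvectors with eigenvalue below $1/2$.
3. Let $F_{k,\ell}$ be the inverse of this operator on the range of $Q_{k,\ell}-Q_{k,\ell+1}$, and zero on its orthogonal complement.

Let $J$ be the set of all chosen indices, and set
$$L_k=I-(I-\Delta_0F_{k,0})(I-\Delta_1F_{k,1})\cdots.$$
Return $(J,L)$ if $|J|\le s$ and $\|L-P\|_F^2\le2800Dn/s$. Otherwise start a new attempt.

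Each round works only on the directions that earlier rounds left unresolved. Select reads no data, so repeating it costs no samples.

### B. Tensor Completion in Two Passes

Both algorithms below return the real part of the inverse transform of $\hat A$, which can only reduce the error. They stop and return zero if a pass would exceed the budget or a requirement of a step fails.

**Algorithm 1** (input $M,r,\rho$). Put $m=M/(8N_2)$ and $q=\lceil\log_2(2/\rho)\rceil$.

1. *1st-pass sampling.* Independently assign each row to $H$ with probability $m/N_1$, to $H'$ with probability $m/N_1$, and otherwise to neither. Sample these rows. Put $\lambda=10\,\mathrm{sv}_{r+1}(Y_1(H,:))$ and $P=\text{Subspace}(Y(H,:),\lambda)$.
2. *2nd-pass sampling.* Run $\text{Select}(P,M/(2N_1))$ independently $q$ times. Keep the output $(J,L)$ that minimizes $\|Y(H',:)(L-P)\|_F$. Sample the columns in $J$.
3. *Estimation.* Set $\hat A_k(i,:)=Y_k(i,:)P_k$ for $i\in H$, and $\hat A_k(i,:)=Y_k(i,:)L_k$ for $i\notin H$.

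### C. Tensor Completion in Three Passes

To decouple the passes we use Gaussian noise splitting (see, e.g., [15]). Generate independent tensors $\mathcal G_1,\mathcal G_2,\mathcal G_3$ with i.i.d. $N(0,3\sigma^2)$ entries, and let $\bar{\mathcal G}$ be their average. The tensors $\mathcal N+\mathcal G_a-\bar{\mathcal G}$ are jointly Gaussian and uncorrelated, with variance $\bar\sigma^2=3\sigma^2$. Each reading therefore yields three copies $Y^{(a)}=A+Z^{(a)}$ with independent noise.

**Algorithm 2** (input $M,r,\rho,\sigma$). Put $m=M/(8N_2)$, $s=M/(16N_1)$, $\tau=64\log(4rN_3/\rho)$, and
$$\lambda=5\bar\sigma\sqrt{2m+N_2},\qquad\lambda'=5\bar\sigma\sqrt{(N_1+4s)N_2/s}.$$

1. *1st-pass sampling.* Sample a set $H$ containing each row independently with probability $m/N_1$. Put $P=\text{Subspace}(Y^{(1)}(H,:),\lambda)$ and $p_j=\max_kP_k(j,j)$.
2. *2nd-pass sampling.* Sample each column independently with probability $\pi_j=\min\{1,\tau p_j+s/N_2\}$. Let $S$ have a column $e_j/\sqrt{\pi_j}$ for each sampled $j$. Put $P'=\text{Subspace}((Y^{(2)}S)^*,\lambda')$.
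3. *3rd-pass sampling.* Put $(H'',L)=\text{Select}(P',M/(2N_2))$ and sample the rows in $H''$.
4. *Estimation.* Set $\hat A_k=L_k^*Y_k^{(3)}$.

## V. Performance Bounds

**STEP 1.** Subspace controls the joint leverage at every noise level, with no spectral gap.

**Lemma 1.** *Suppose $\|Y_k-B_k\|\le\lambda$ and the range of $B_k^*$ lies in the range of a projection $\Pi_k$, for all $k$. Then $P=\mathrm{Subspace}(Y,\lambda)$ satisfies*
$$\operatorname{rank}P_k\le\operatorname{rank}B_k,\qquad\|B_k(I-P_k)\|\le4\lambda,\qquad\Xi(P)\le9\,\Xi(\Pi).$$

**STEP 2.** Select finds one small index set on which regression is stable for all slices.

**Lemma 2.** *Let $P_1,\dots,P_{N_3}$ be projections on $\mathbb C^n$ of rank at most $r$, with $\Xi(P)\le9r\nu$ and $\nu\ge1$. If $Cr\nu\log(2+N_3/\nu)\le s\le n$, then $\mathrm{Select}(P,s)$ makes at most two attempts on average, and:*

*(a) $|J|\le s$, and the rows of each $L_k$ outside $J$ vanish;*

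*(b) $\|L-P\|_F^2+\|L\|_F^2\le CrN_3n/s$;*

*(c) $\mathbb E\|x(I-L_k)\|^2\le4\|x(I-P_k)\|^2$ for every $k$ and every fixed row vector $x$.*

By (a), both algorithms use only sampled tubes. For one subspace, regression from a linear number of samples is due to Chen and Price [16]. Common spectral sparsifiers for several systems are obtained by discrepancy methods in [17]. Our proof uses only the matrix Chernoff method, and it gives (b) and (c) together.

**Theorem 1.** *Let $\mathcal T\in\mathbb T(r,\mu,\xi)$ and*
$$C_0r\big[N_2\mu\log(rN_3/\rho)+N_1\xi\log(2+N_3/\xi)\big]\le M\le N_1N_2.$$
*With probability at least $1-\rho$, Algorithm 1 satisfies $\|\hat{\mathcal T}-\mathcal T\|_F^2\le C\mathcal R$.*

**STEP 3.** Theorem 1 pays for making every slice good. The next lemma shows that $O(\mu r\log(r\xi/\rho))$ rows give scores $p_j$ that also serve the slices that are not good.

**Lemma 3.** *Run the first pass of Algorithm 2 on $\mathcal T\in\mathbb T(r,\mu,\xi)$, and put $\theta=4\lambda\sqrt{2N_1/m}$. Except with probability*
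$$136r^3\xi e^{-m/(8\mu r)}+e^{-m/3}+2N_3e^{-N_2/32},$$
*we have $|H|\le2m$ and $\sum_jp_j\le9r\xi$, and the following holds. There are matrices $W_k$ with at most $r$ orthonormal columns, determined by $\mathcal T$ and the first pass, such that*
$$\|A(I-WW^*)\|_F^2\le2rN_3\theta^2,\qquad\max_k\sum_{j:\ \|W_k(j,:)\|^2>4p_j}\|W_k(j,:)\|^2\le\frac12.\tag{5}$$

**Lemma 4.** *Let $\mathcal T\in\mathbb T(r,\mu,\xi)$ and*
$$C_0r\big[N_2\mu\log(r\xi/\rho+N_3/\mu)+N_1\xi\log(rN_3/\rho)\big]\le M\le N_1N_2.$$
*Then Algorithm 2 has $\operatorname{Risk}_\rho\le C\mathcal R$.*

**STEP 4.** The lower bounds place no limit on the number of passes or on the shape of the sample set.

**Lemma 5.** *Let $\mu,\xi\ge4$. For every scheme, some $\mathcal T\in\mathbb T(r,\mu,\xi)$ has $\|\hat{\mathcal T}-\mathcal T\|_F^2\ge\mathcal R/128$ with probability at least $1/6$.*

**Lemma 6.** *Let $\mu,\xi\ge4$ and $\sigma\ge0$. If a scheme has finite worst-case risk on $\mathbb T(r,\mu,\xi)$, then $M\ge c\min\{N_1N_2,B\}$ for each of:*

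*(a) $B=N_1r\xi\log(2+N_3/\xi)$;*

*(b) $B=N_2r\mu\log(2+N_3/\mu)$, provided $\mu\le N_3$;*

*(c) $B=N_2r\mu\log(r\xi/\rho)$.*

The four steps give the main theorem.

**Theorem 2.** *Let*
$$M_*=r\big[N_2\mu\log(r\xi/\rho+N_3/\mu)+N_1\xi\log(2+N_3/\xi)\big].$$

*(i) If $\min\{2C_0M_*,N_1N_2\}\le M\le N_1N_2$, a scheme with at most three passes satisfies*
$$\sup_{\mathcal T\in\mathbb T(r,\mu,\xi)}\operatorname{Risk}_\rho\le C\sigma^2\,\frac{rN_1N_2N_3(N_1+N_2)}{M}.$$

*(ii) If $\mu,\xi\ge4$, every scheme has worst-case risk at least $c\mathcal R$.*

*(iii) If $\mu,\xi\ge4$ and $M\le c\min\{M_*,N_1N_2\}$, every scheme has infinite worst-case risk, even for $\sigma=0$.*

*Proof.* (i) Suppose $M\ge2C_0M_*$, and write
$$\log(rN_3/\rho)=\log(r\xi/\rho)+\log(N_3/\xi).$$
If the first summand is the larger, Theorem 1 applies. Otherwise Lemma 4 applies.

If $M=N_1N_2$, sample everything and truncate the SVD of each $Y_k$ at rank $r$. The error in slice $k$ has rank at most $2r$ and norm at most $2\|Z_k\|$. Fact G1 of Appendix A gives $\mathbb E\|Z_k\|^2\le C\sigma^2(N_1+N_2)$.

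(ii) By Lemma 5, the worst-case risk is at least $(1/6-\rho)\mathcal R/128$.

(iii) We have $\log(r\xi/\rho+N_3/\mu)\le\log(r\xi/\rho)+\log(2+N_3/\mu)$. When $\mu>N_3$, the second summand is at most the first. Hence $M_*$ is at most three times the largest applicable $B$ in Lemma 6. ∎

## VI. Performance Evaluation

The comparison in this section is analytic. Take $N_1=N_2=N$.

**Sampling budget.** For bounded $\mu,\xi$ and fixed $\rho$, the budget (1) has order $Nr\log^2(NN_3)$. Theorem 1 needs only $O(Nr\log(2rN_3))$, and Theorem 2 shows that this is optimal.

If both sides are $\mu$-incoherent, we may take $\xi=\min\{\mu,N_3\}$, which gives $M_*=O(N\mu r\log(rN_3/\rho))$. The optimal noisy error is thus available within the order of budget that [6] gives for noiseless t-CUR recovery.

If only the columns are incoherent, then $\xi=N_3$ and $M_*\asymp Nr[\mu\log(rN_3/\rho)+N_3]$. Dropping all assumptions on the rows therefore costs a term linear in $N_3$.

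The third pass can lower the budget by an unbounded factor. For $r=1$, $\xi=4$, $\mu=N_3$ and fixed $\rho$, Theorem 1 asks for order $N\mu\log\mu$ tubes, while $M_*\asymp N\mu$.

**Recovery error.** The rate $\mathcal R$ has no term in $\|\mathcal T\|_F$. It is below the noise term of (2) when $M^2>2rN^3$. At much smaller budgets, (2) is unattainable.

To see this, take $r=N_3=1$ and $M\ge N$. Use the transposed construction of Appendix G with $\Lambda=0$. Then $\mathcal T=\mathbf 1x^\top$, so $\mu_0=\xi_0=1$, and $\mathbb E\|\mathcal T\|_F^2\le\sigma^2N^2$. By (10) and Markov's inequality, every scheme has some such $\mathcal T$ with $\|\mathcal T\|_F^2\le100\sigma^2N^2$ on which
$$\|\hat{\mathcal T}-\mathcal T\|_F^2\ge\sigma^2N^3/(64M)$$
with probability at least $1/6$. At the budget $M\asymp N\log^2N$ of [1], this exceeds (2) by a factor of order $N/\log^4N$.

## VII. Conclusions

Adaptive tubal-sampling has a threshold of order $\min\{M_*,N_1N_2\}$. Below it no scheme has bounded risk, and above it the optimal risk has order $\mathcal R$.

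The results assume exact low tubal-rank and white Gaussian noise, and the constants are not optimized. The lower bounds assume $\mu,\xi\ge4$. Algorithm 2 needs $\sigma$ and bounds the mean error outside an event of probability $\rho$, whereas Algorithm 1 bounds the error itself. We do not know whether two passes can always reach $M_*$.

## Appendix

### A. Probabilistic Tools

A sum of independent Bernoulli variables with mean at most $m$ exceeds $2m$ with probability at most $e^{-m/3}$. If its mean equals $m$, it is below $m/2$ with probability at most $e^{-m/8}$.

For independent Hermitian $d\times d$ matrices $X_j$ we use three facts from [18, Lemmas 3.4 and 5.8, Theorem 1.1].

- **M1.** $\mathbb E\operatorname{tr}\exp(-\sum_jX_j)\le\operatorname{tr}\exp(\sum_j\log\mathbb Ee^{-X_j})$.
- **M2.** If $0\preceq X_j\preceq I$, then $\log\mathbb Ee^{-X_j}\preceq-(1-1/e)\mathbb EX_j$.
- **M3.** If $0\preceq X_j\preceq I$ for all $j$ and $\sum_j\mathbb EX_j=tI$, then $\mathbb P(\|\sum_jX_j\|\ge2t)\le de^{-t/3}$.

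**Lemma 7.** *Let $x_j\in\mathbb C^d$ satisfy $\sum_jx_jx_j^*\succeq aI$. Let $\delta_j$ be independent Bernoulli variables with positive means $\pi_j\ge\min\{1,t\|x_j\|^2\}$. The expected number of eigenvalues of $G=\sum_j(\delta_j/\pi_j)x_jx_j^*$ below $a/2$ is at most $de^{-at/8}$.*

*Proof.* Put $X_j=t(\delta_j/\pi_j)x_jx_j^*$. If $\pi_j<1$, then $X_j\preceq I$ and M2 applies. If $\pi_j=1$, then $X_j$ is deterministic and the conclusion of M2 holds directly. So M1 gives $\mathbb E\operatorname{tr}e^{-tG}\le de^{-(1-1/e)at}$. Each eigenvalue below $a/2$ contributes at least $e^{-at/2}$ to this trace, and $1/2-1/e>1/8$. ∎

Apply Lemma 7 to the rows of an orthonormal basis of the range of $A_k$, with $a=1$ and $t=m/(\mu r)$. This gives the probability stated after (3). Likewise, M3 shows that
$$\frac{N_1}{m}\|A_k(H,:)x\|^2\le2\|A_kx\|^2\quad\text{for all }x\tag{6}$$
fails with probability at most $re^{-m/(3\mu r)}$.

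We also use two Gaussian facts [19, Theorem 5.32 and Proposition 5.34]. Each inequality in them fails with probability at most $e^{-u^2/2}$.

- **G1.** A standard Gaussian $a\times b$ matrix with $a\ge b$ has $\mathrm{sv}_1\le\sqrt a+\sqrt b+u$ and $\mathrm{sv}_b\ge\sqrt a-\sqrt b-u$.
- **G2.** A $1$-Lipschitz function of a standard Gaussian vector is at most its mean plus $u$.

The real and imaginary parts of $Z_k$ each have i.i.d. centered Gaussian entries of variance at most $\sigma^2$. Apply G1 to both with $u=\sqrt n/4$. A fixed submatrix $Z'$ of $Z_k$ with both dimensions at most $n$ then satisfies
$$\mathbb P(\|Z'\|>5\sigma\sqrt n)\le2e^{-n/32}.\tag{7}$$

For a fixed row set $H_0$ and a fixed family $X$, the quantity $\|Z(H_0,:)X\|_F$ has second moment $\sigma^2|H_0|\|X\|_F^2$. By Parseval's identity it is $\|X\|_F$-Lipschitz in $\mathcal N$. So G2 gives
$$\mathbb P\Big(\|Z(H_0,:)X\|_F>\sigma\|X\|_F\big(\sqrt{|H_0|}+u\big)\Big)\le e^{-u^2/2}.\tag{8}$$

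### B. Proof of Lemma 1

By Weyl's inequality, at most $\operatorname{rank}B_k$ singular values of $Y_k$ exceed $\lambda$. This gives the rank bound.

Every feasible point of (4) has $\|W_k-\hat V_k\|\le1/2$. The singular values of $W_k$ therefore lie in $[1/2,3/2]$, and $P_k(j,j)\le4\|W_k(j,:)\|^2$.

The point $W_k^\circ=B_k^*\hat U_k\hat\Sigma_k^{-1}$ is feasible, because $(W_k^\circ-\hat V_k)\hat\Sigma_k=(B_k-Y_k)^*\hat U_k$. Since $W_k^\circ=\Pi_kW_k^\circ$, we have $\|W_k^\circ(j,:)\|^2\le\frac94\Pi_k(j,j)$. The optimum of (4) is thus at most $\frac94\Xi(\Pi)$, and $\Xi(P)\le9\,\Xi(\Pi)$.

Finally, $W_k^*(I-P_k)=0$, so
$$\|B_k(I-P_k)\|\le\|B_k-Y_k\|+\|Y_k-\hat U_k\hat\Sigma_k\hat V_k^*\|+\|\hat\Sigma_k(\hat V_k-W_k)^*\|\le4\lambda.\qquad∎$$

### C. Proof of Lemma 2

Assume $D>0$ and write $\Xi=\Xi(P)$, so that $\Xi\le D\le rN_3$. The function $z\mapsto z(2+\log(rN_3/z))$ increases on $(0,rN_3]$. Evaluating it at $\min\{9r\nu,rN_3\}$ gives $t\,\Xi\le Cr\nu\log(2+N_3/\nu)$. The requirement $16t\,\Xi\le s$ therefore holds. We first analyze one attempt, without the acceptance test.

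*Number of indices.* Let $D_\ell=\sum_k\operatorname{rank}Q_{k,\ell}$. Conditional on earlier rounds, Lemma 7 bounds the mean of $D_{\ell+1}$ by $D_\ell e^{-t_\ell/8}$. Since $De^{-t/8}=e^{-2}\Xi$ and $t\ge16$, for $\ell\ge1$ we get
$$\mathbb ED_\ell\le De^{-(2^\ell-1)t/8}\le\Xi e^{-2(2^\ell-1)}\le4^{-\ell}\,\Xi .$$
In particular, the attempt ends almost surely. The joint leverage in round $\ell$ is $\Xi$ for $\ell=0$ and at most $D_\ell$ afterwards. Hence
$$\mathbb E|J|\le\sum_{\ell\ge0}\big(t_\ell4^{-\ell}\,\Xi+n\beta_\ell\big)=2t\,\Xi+s/8\le s/4.$$

*Structure of $L_k$.* Fix $k$ and drop it from the notation. By construction,
$$Q_\ell(I-\Delta_\ell F_\ell)=Q_{\ell+1},\qquad F_\ell Q_{\ell+1}=0,\qquad\|F_\ell\|\le2.$$
Set $\Phi_0=I-P$ and $\Phi_{\ell+1}=\Phi_\ell(I-\Delta_\ell F_\ell)$. Induction gives $\Phi_\ell Q_\ell=0$. The product of the first $\ell$ factors defining $L$ is $\Phi_\ell+Q_\ell$, so the final $\Phi_\ell$ equals $I-L$. Put
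$$\Gamma_\ell=\Phi_0-\Phi_\ell=\sum_{i<\ell}\Phi_i\Delta_iF_i .$$
The final $\Gamma_\ell$ equals $L-P$. The $i$-th summand is unchanged by right multiplication by $Q_i-Q_{i+1}$. The row spaces of the summands are therefore orthogonal to each other and to that of $\Phi_0$.

Let $\mathbb E_\ell$ denote expectation conditional on the rounds before $\ell$. If $X$ is determined by those rounds and $XQ_\ell=0$, independence of the choices gives
$$\mathbb E_\ell\|X\Delta_\ell F_\ell\|_F^2\le4\,\mathbb E_\ell\|X(\Delta_\ell-I)Q_\ell\|_F^2=4\sum_j\Big(\frac1{\pi_j}-1\Big)Q_\ell(j,j)\|Xe_j\|^2.\tag{9}$$
Here $(1/\pi_j-1)Q_\ell(j,j)\le1/t_\ell$ and $1/\pi_j-1\le1/\beta_\ell$.

*Approximation error.* Take $X=x\Phi_\ell$ in (9). Orthogonality gives $\mathbb E_\ell\|x\Phi_{\ell+1}\|^2\le(1+4/t_\ell)\|x\Phi_\ell\|^2$. These norms are nondecreasing in $\ell$, and $\sum_\ell1/t_\ell\le1/8$. Monotone convergence yields
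$$\mathbb E\|x(I-L)\|^2\le e^{1/2}\|x(I-P)\|^2.$$

*Size of $L-P$.* Take $X=\Phi_\ell$ in (9) and use $\|\Phi_\ell e_j\|^2\le2+2\|\Gamma_\ell e_j\|^2$. Then
$$\mathbb E_\ell\|\Gamma_{\ell+1}\|_F^2\le(1+8/t_\ell)\|\Gamma_\ell\|_F^2+8\operatorname{rank}(Q_\ell)/\beta_\ell .$$
Iterating and summing over $k$, we obtain for the whole family
$$\mathbb E\|L-P\|_F^2\le e\sum_{\ell\ge0}8D4^{-\ell}/\beta_\ell=256e\,Dn/s\le700Dn/s.$$

By Markov's inequality, an attempt is accepted with probability at least $1/2$. Conditioning on acceptance at most doubles a nonnegative expectation, and $2e^{1/2}<4$. This proves (c).

The acceptance test and $\|P\|_F^2=D\le Dn/s$ give (b) and $|J|\le s$. If $j\notin J$, then $e_j^\top\Delta_\ell=0$ for all $\ell$, so $e_j^\top L_k=0$. This completes (a). ∎

### D. Proof of Theorem 1

Take $C_0$ large. The budget condition gives $m\ge(C_0/8)\mu r\log(rN_3/\rho)$ and $N_2\ge M/N_1\ge48r$. Apart from one event of probability $2^{-q}\le\rho/2$, the events excluded below have total probability at most
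$$CrN_3e^{-m/(64\mu r)}+2qe^{-m/2}\le\rho/2.$$
We may assume that $48r\le m/2\le|H|,|H'|\le2m$, so the first pass costs at most $M/2$. We may also assume that (3) and (6) hold for every slice, for both $H$ and $H'$.

*The threshold.* Condition on $H,H'$ and put $n=\max\{|H|,N_2\}$. By (7), $\|Z_k(H,:)\|\le5\sigma\sqrt n$ for all $k$. The matrix $Z_1$ has i.i.d. $N(0,\sigma^2)$ entries. Apply G1 with $u=\sqrt n/4$ to a submatrix with dimensions $n$ and $2r+1$. This gives $\mathrm{sv}_{2r+1}(Z_1(H,:))\ge\sigma\sqrt n/2$. By Weyl's inequality,
$$\mathrm{sv}_{2r+1}(Z_1(H,:))\le\mathrm{sv}_{r+1}(Y_1(H,:))\le\|Z_1(H,:)\|.$$
Thus $5\sigma\sqrt n\le\lambda\le50\sigma\sqrt n$.

*The row spaces.* Lemma 1 applies with $B=A(H,:)$ and $\Pi=\Pi^V$, and gives $\Xi(P)\le9r\xi$. Each $A_k(I-P_k)$ has rank at most $r$, so (3) and $M\le N_1N_2$ give
$$\|A(I-P)\|_F^2\le32rN_3\lambda^2N_1/m\le C\sigma^2rN_3\big(N_1+N_1N_2^2/M\big)\le C\mathcal R.$$
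The squared error on the rows in $H$ is
$$\|A(H,:)(I-P)\|_F^2+\|Z(H,:)P\|_F^2\le17rN_3\lambda^2\le C\mathcal R.$$

*The candidates.* Lemma 2 applies with $\nu=\xi$, so the second pass costs at most $M/2$. Call the candidates $L^1,\dots,L^q$ and put $b_a=\|A(L^a-P)\|_F$. By Lemma 2(c), each candidate has conditional probability at least $1/2$ of satisfying
$$\|A(I-L^a)\|_F^2\le8\|A(I-P)\|_F^2.$$
The candidates are conditionally independent. Hence $\min_ab_a\le C\sqrt{\mathcal R}$, except with probability $2^{-q}$.

Given $H$ and $H'$, the list of candidates is independent of the noise outside $H$. Lemma 2(b) gives $\sigma^2N_1(\|L^a-P\|_F^2+\|L^a\|_F^2)\le C\mathcal R$. Applying (8) with $u=\sqrt m$, we get for all $a$ simultaneously
$$\sqrt{N_1/m}\,\|Z(H',:)(L^a-P)\|_F\le C\sqrt{\mathcal R},\qquad\|Z(H^c,:)L^a\|_F\le C\sqrt{\mathcal R}.$$

*The choice.* Put $\hat b_a=\sqrt{N_1/m}\,\|Y(H',:)(L^a-P)\|_F$. By (3) and (6) for $H'$,
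$$b_a/\sqrt2-C\sqrt{\mathcal R}\le\hat b_a\le\sqrt2\,b_a+C\sqrt{\mathcal R}.$$
The minimizer of $\hat b_a$ therefore has $b_a\le C\sqrt{\mathcal R}$. Its error on the rows outside $H$ is at most
$$b_a+\|A(I-P)\|_F+\|Z(H^c,:)L^a\|_F\le C\sqrt{\mathcal R}.\qquad∎$$

### E. Proof of Lemma 3

Put $\kappa=128r^2\xi$. Let $V_k$ hold the right singular vectors of $A_k$ with singular values greater than $\theta\sqrt\kappa$, and put $v_{jk}=\|V_k(j,:)\|^2$. These objects are deterministic, and $\sum_j\max_kv_{jk}\le r\xi$.

*A few slices nearly dominate the rest.* For a set $\mathcal F$ of slices, let $v_j^{\mathcal F}=\max_{f\in\mathcal F}v_{jf}$, with $v_j^\emptyset=0$. Starting from $\mathcal F=\emptyset$, add a slice $k$ whenever $\sum_j(v_{jk}-v_j^{\mathcal F})_+>1/8$. Each addition raises $\sum_jv_j^{\mathcal F}$ by more than $1/8$. The process therefore ends with a deterministic set satisfying
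$$|\mathcal F|\le8r\xi,\qquad\sum_j(v_{jk}-v_j^{\mathcal F})_+\le1/8\quad\text{for all }k.$$

*The event.* We require that all slices in $\mathcal F$ are good, and that at most $N_3/\kappa$ slices are not good. By a union bound and Markov's inequality, this fails with probability at most
$$(8r\xi+\kappa)re^{-m/(8\mu r)}\le136r^3\xi e^{-m/(8\mu r)}.$$
We also require $|H|\le2m$ and $\max_k\|Z_k^{(1)}(H,:)\|\le\lambda$. The scalar Chernoff bound and (7) give the other two terms in the statement.

On this event, Lemma 1 gives $\sum_jp_j\le9r\xi$. Together with (3), it gives $\|A_k(I-P_k)\|\le\theta$ for every good $k$.

*The observed scores nearly dominate all slices.* For $f\in\mathcal F$, the last bound implies $\|(I-P_f)V_f\|\le\kappa^{-1/2}$. Splitting $V_f=P_fV_f+(I-P_f)V_f$ gives
$$v_{jf}\le2p_j+2\|e_j^\top(I-P_f)V_f\|^2.$$
Therefore $\sum_j(v_j^{\mathcal F}-2p_j)_+\le2|\mathcal F|r/\kappa\le1/8$, and
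$$\sum_j(v_{jk}-2p_j)_+\le1/4\quad\text{for every }k.$$
If $v_{jk}>4p_j$, then $v_{jk}\le2(v_{jk}-2p_j)$. The sum of $v_{jk}$ over such $j$ is thus at most $1/2$.

For good $k$, let $W_k$ be an orthonormal basis of the range of $P_k$. The sum in (5) is then empty. For the other slices, let $W_k=V_k$. This proves the second part of (5). The first part follows from
$$\|A(I-WW^*)\|_F^2\le N_3r\theta^2+(N_3/\kappa)\,r\kappa\theta^2.\qquad∎$$

### F. Proof of Lemma 4

The budget condition gives
$$m\ge(C_0/8)\mu r\log(r\xi/\rho),\qquad N_2\ge16s\ge C_0r\xi\log(rN_3/\rho).$$
For large $C_0$, the event $\mathcal E_1$ of Lemma 3 has probability at least $1-\rho/4$, and $9r\xi\tau\le s$. The definitions and $M\le N_1N_2$ also give $rN_3(\theta^2+\lambda'^2)\le C\mathcal R$.

Condition on a first pass in $\mathcal E_1$. Then $\sum_j\pi_j\le2s$. Let $\mathcal E\subseteq\mathcal E_1$ be the event on which the following also hold.

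1. At most $4s$ columns are chosen. This fails with probability at most $e^{-2s/3}$.
2. $\|Z_k^{(2)}S\|\le\lambda'$ for all $k$. The entries of $S$ are at most $\sqrt{N_2/s}$. Given item 1, (7) bounds the failure probability by $2N_3e^{-s/8}$.
3. $W_k^*SS^*W_k\succeq I/4$ for all $k$. Apply Lemma 7 to the rows of $W_k$ with $\|W_k(j,:)\|^2\le4p_j$, taking $t=\tau/4$ and, by (5), $a=1/2$. The remaining rows add a positive semidefinite term. The failure probability is at most $rN_3e^{-\tau/64}=\rho/4$.

Thus $\mathbb P(\mathcal E)\ge1-\rho$, and on $\mathcal E$ the first two passes cost at most $M/2$.

On $\mathcal E$, Lemma 1 applies with $B=(AS)^*$ and $\Pi=\Pi^U$. It gives $\Xi(P')\le9\mu r$ and $\|(I-P'_k)A_kS\|\le4\lambda'$. Put $E=A(I-WW^*)$. Item 3 yields
$$\begin{aligned}\|(I-P')A\|_F&\le\|E\|_F+2\|(I-P')AWW^*S\|_F\\&\le\|E\|_F+2\|ES\|_F+8\sqrt{rN_3}\,\lambda'.\end{aligned}$$
Conditional on the first pass, $\mathbb E\,SS^*=I$, so $\mathbb E\|ES\|_F^2=\|E\|_F^2\le2rN_3\theta^2$. Consequently
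$$\mathbb E\big[\|(I-P')A\|_F^2\,\mathbf 1_{\mathcal E}\big]\le C\mathcal R.$$

Now condition on the first two passes in $\mathcal E$. Lemma 2 applies to $P'$ with $\nu=\mu$ and $n=N_1$, so the third pass costs at most $M/2$. The noise $Z^{(3)}$ is independent of $L$. Hence
$$\mathbb E\|\hat A-A\|_F^2=\mathbb E\|A^*(I-L)\|_F^2+\bar\sigma^2N_2\,\mathbb E\|L\|_F^2\le4\|(I-P')A\|_F^2+C\mathcal R.$$
Integrating over $\mathcal E$ completes the proof. ∎

### G. Proof of Lemma 5

For $N\ge r$, partition $\{1,\dots,N\}$ into $r$ groups of size at least $N/(2r)$. Let $U_N$ be the $N\times r$ indicator matrix of the groups. The leverage scores of its range, meaning the diagonal entries of the projection onto it, are at most $2r/N$. All sufficiently small perturbations of $U_N$ have scores at most $4r/N$.

Assume $\sigma>0$. Assume also $N_1\ge N_2$; otherwise transpose the construction. Let $\mathcal X\in\mathbb R^{N_1\times r\times N_3}$ have i.i.d. $N(0,\gamma^2)$ entries, where $\gamma^2=\sigma^2N_1r/(2M)$. Writing $b(j)$ for the group of column $j$, set
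$$\mathcal T(i,j,l)=\Lambda\,U_{N_1}(i,b(j))\,\mathbf 1_{\{l=1\}}+\mathcal X(i,b(j),l).$$
Its Fourier slices are $(\Lambda N_3^{-1/2}U_{N_1}+X_k)U_{N_2}^\top$. As $\Lambda\to\infty$, this tensor and its slice-wise transpose lie in their classes $\mathbb T(r,4,4)$ with probability tending to one.

Fix the scheme's random seed. Let $n_{ib}$ count its samples in row $i$ and column group $b$. The locations are functions of earlier readings, so the likelihood is the product of the Gaussian densities of the readings. Given the transcript, the entries $\mathcal X(i,b,l)$ are therefore independent Gaussians with variances $(\gamma^{-2}+n_{ib}\sigma^{-2})^{-1}$. At least half of the pairs $(i,b)$ have $n_{ib}\le2M/(N_1r)$, and for them this variance is at least $\gamma^2/2$.

Subtract the known term from $\hat{\mathcal T}$ and average over each column group. This gives an estimate $\hat{\mathcal X}$ with
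$$\|\hat{\mathcal T}-\mathcal T\|_F^2\ge\frac{N_2}{2r}\|\hat{\mathcal X}-\mathcal X\|_F^2 .$$
Shifting a centered Gaussian increases its absolute value stochastically. So, given the transcript, $\|\hat{\mathcal X}-\mathcal X\|_F^2$ stochastically dominates $(\gamma^2/2)\chi_d^2$ with $d=\lceil N_1rN_3/2\rceil$. The Paley–Zygmund inequality gives $\mathbb P(\chi_d^2\ge d/4)\ge3/16$. Thus, for every $\Lambda$,
$$\mathbb P\Big(\|\hat{\mathcal T}-\mathcal T\|_F^2\ge\frac{\sigma^2rN_1^2N_2N_3}{64M}\Big)\ge\frac3{16}.\tag{10}$$
The threshold in (10) is at least $\mathcal R/128$. Taking $\Lambda$ large proves the lemma, because $3/16>1/6$. ∎

### H. Proof of Lemma 6

Hiding independent unknowns in blocks is a device from [20]. Here the constructions must also withstand adaptive sampling.

*Reduction.* It suffices to find a finitely supported distribution on the class under which every deterministic noiseless scheme misidentifies $\mathcal T$ with probability at least $2\rho$. Indeed, multiply the support by a large number so that its members are $2\Lambda$ apart. A randomized noisy scheme, followed by rounding to the nearest member, is a mixture of deterministic noiseless schemes. Some member therefore has error at least $\Lambda$ with probability at least $2\rho$. Its risk is at least $\rho\Lambda^2$, and $\Lambda$ is arbitrary.

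Put $K=\lfloor N_3/2\rfloor+1\ge N_3/2$. Any real matrices $A_1,\dots,A_K$ are the first Fourier slices of a real tensor, on setting $A_{N_3+2-k}=A_k$ for $2\le k\le K$.

*Parts (a) and (b).* Let $4\le\nu\le4N_3$ and $N,N'\ge r$. Put $n=\lfloor N/r\rfloor$ and
$$g=\min\{\lfloor\nu/4\rfloor,K,n\},\qquad a=\min\big\{1+\lfloor\log_4(K/g)\rfloor,\ \lceil\lfloor n/g\rfloor/2\rceil\big\}.$$
Then $g(2a-1)\le n$. If $g=n$, or if the second term defines $a$, then $ga\ge n/4$. Otherwise $g\ge\nu/8$ and $K/g\ge\max\{1,N_3/\nu\}$. In both cases
$$rga\ge c\min\{N,\ r\nu\log(2+N_3/\nu)\}.\tag{11}$$

Take $g$ disjoint groups of $2a-1$ points, and list all $a$-subsets of each group. There are at most $g4^{a-1}\le K$ of them. Call them $S_1,\dots,S_K$, repeating sets if necessary. Any set of fewer than $ga$ points has at most $a-1$ points in some group, and so misses some $S_k$.

Form $r$ disjoint blocks of indices in $\{1,\dots,N\}$. In each block, represent every point by $w=\lfloor N/(rg(2a-1))\rfloor\ge1$ indices. Let column $b$ of $V_k\in\{0,1\}^{N\times r}$ indicate the copy of $S_k$ in block $b$. Its support has size $aw\ge N/(4rg)$, so the leverage scores of $V_k$ are at most $\nu r/N$. Set
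$$A_k=(U_{N'}+\epsilon X_k)V_k^\top,$$
where the $N'\times r$ matrices $X_k$ consist of independent random signs. For small fixed $\epsilon>0$, the left leverage scores are at most $4r/N'$.

Suppose $M<N'rga$. Then some row $i$ receives fewer than $ga$ samples in some block $b$. These samples miss the copy of some $S_k$, so the sign $X_k(i,b)$ affects no reading. It remains uniform given the transcript, and the scheme fails with probability at least $1/2$.

By (11), the choice $(\nu,N,N')=(\xi,N_2,N_1)$ proves (a). The choice $(\nu,N,N')=(\mu,N_1,N_2)$, with all slices transposed, proves (b).

*Part (c).* Take $r$ disjoint blocks of $n=\lfloor N_1/r\rfloor$ rows. Put $d=\lceil N_1/(\mu r)\rceil$, $K'=\min\{\lfloor\xi\rfloor,K\}$ and $h=rK'$.

For each slice $k\le K'$ and each block, independently draw an *item*. With probability $1/2$ it is absent. Otherwise it consists of a uniform $d$-subset of the block's rows, placed in a uniform column. Let $A_k$ be the indicator matrix of its items, and let $A_k=0$ for $K'<k\le K$.

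The range of $A_k$ lies in the span of at most $r$ disjoint indicators of size $d$. Its leverage scores are thus at most $1/d\le\mu r/N_1$. At most $h\le r\xi$ columns are nonzero in the whole tensor, so $\Xi(\Pi^V)\le r\xi$. The tensor therefore lies in the class.

Put $y=16M/(rN_2)$, and suppose
$$y\le\min\{n/6,\ (\mu/24)\log(h/\rho)\}.$$
Since $h/\rho\ge\max\{100,r\xi/(8\rho)\}$, we have $\log(h/\rho)\ge\frac12\log(r\xi/\rho)$. So the supposition holds whenever $M$ is below the bound claimed in (c).

Help the scheme by revealing an item completely as soon as a sample hits it. A transcript then says that each hit item has its revealed value, and that each other item avoids the final sample set $\Omega$. The items therefore remain independent given the transcript.

For an unhit item $\iota$, let $\phi_\iota$ be the prior probability that it avoids the fixed set $\Omega$, given that it is present. Its most likely state is absence, with posterior probability $1/(1+\phi_\iota)$. Distinct configurations of items give distinct tensors. The conditional probability of a correct answer is thus at most
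$$\prod_{\iota\text{ unhit}}(1+\phi_\iota)^{-1}\le\Big(1+\sum_{\iota\text{ unhit}}\phi_\iota\Big)^{-1}.\tag{12}$$

Call a block *light* if it has at most $8M/r$ samples. At least $7r/8$ blocks are light. In a light block, at least half of the columns have at most $y$ samples. From $N_1/r\ge\mu\ge4$ we get $n-y\ge2N_1/(3r)$ and $d\le2N_1/(\mu r)$. Hence $d/(n-y)\le3/\mu\le3/4$. Since $1-z\ge e^{-2z}$ on $[0,3/4]$, an unhit item in a light block has
$$\phi_\iota\ge\frac12\Big(1-\frac d{n-y}\Big)^y\ge\frac12e^{-6y/\mu}\ge\frac12(h/\rho)^{-1/4}.$$

With probability at least $1/2$, at least $h/2$ items are absent and hence unhit. On any transcript with that many unhit items, at least $3h/8$ of them belong to light blocks. The sum in (12) is then at least $\frac3{16}\rho(h/\rho)^{3/4}\ge5\rho$. The scheme therefore fails with probability at least
$$\frac12\cdot\frac{5\rho}{1+5\rho}\ge2\rho.\qquad∎$$
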